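# Necessary and Sufficient Lookahead in Upward Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Upward refinement operators compute generalizations of clauses. Van der Laag and Nienhuys-Cheng showed that under $\theta$-subsumption a locally finite and complete operator must take *improper* steps, which lead to equivalent clauses, and they defined such an operator $\delta_0$. We ask how many improper steps in a row $\delta_0$ needs to make progress from a reduced clause of size $n$ towards a target clause. The answer depends on the graph that joins two variables of the target when they share a literal. In a finite language with a binary predicate, the worst case is $2^{n^{\Theta(1)}}$ for planar graphs and for any fixed treewidth bound $k\ge3$, but $2^{2^{\Theta(n)}}$ for any fixed degree bound $\Delta\ge3$. If a fixed minor is excluded, it is at most $2^{2^{n^{o(1)}}}$. For a class of graphs closed under subgraphs, a locally finite and proper upward operator that finds all targets in the class, through arbitrary intermediate clauses, exists iff the class has computably bounded expansion.

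## 1 Introduction

A bottom-up learner in Inductive Logic Programming starts with a clause that is too specific and generalizes it until an unknown target is reached. Van der Laag and Nienhuys-Cheng [8] proved that no upward refinement operator for $\theta$-subsumption is locally finite, complete and proper at the same time. Their operator $\delta_0$ gives up properness. As they explain, its improper steps serve as a bridge to proper generalizations.

Equivalent clauses cover the same examples, so the data give a learner no guidance while it is on such a bridge. It has to look ahead to the other end. This suggests two questions.

1. How long can a bridge be, in terms of the size of the current clause, if the target is known to have a simple structure?
2. For which classes of targets can lookahead turn $\delta_0$ into an operator that is locally finite and proper, and still finds every target?

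*Example 1.* Consider the clauses

$C=\{p(X,Y),\,p(Y,X)\}$

$E=\{p(X,Y),\,p(Y,X'),\,p(X',Y),\,p(Y,X)\}$

$D=\{p(X,Y),\,p(Y,X'),\,p(X',Y'),\,p(Y',X)\}$

Then $E\in\delta_0(C)$ and $D\in\delta_0(E)$. The first step is improper. It cannot be avoided: identifying any two variables of $D$ gives a clause that $C$ subsumes, and a step of $\delta_0$ adds at most one variable. So the bridge from $C$ towards $D$ has length 2. For the same reason, the bridges from $\{p(X,X)\}$ towards the complete graphs of [8] are arbitrarily long.

We describe the structure of a target by the graph that joins two variables when they share a literal. Let $b_{\mathcal G}(n)$ be the length of the longest bridge from a reduced clause of size at most $n$ towards a target whose graph is in the class $\mathcal G$. In every finite language with a binary predicate, with or without function symbols, we obtain the following answer to Question 1.

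| Class $\mathcal G$ | $b_{\mathcal G}(n)$ |
|---|---|
| planar graphs, or graphs on a fixed surface | $2^{n^{\Theta(1)}}$ |
| treewidth at most $k$, for fixed $k\ge3$ | $2^{n^{\Theta(1)}}$ |
| any class that excludes a fixed minor | at most $2^{2^{n^{o(1)}}}$ |
| degree at most $\Delta$, for fixed $\Delta\ge3$ | $2^{2^{\Theta(n)}}$ |

So targets in which every variable has at most three neighbours need exponentially more lookahead than planar targets. The targets in our lower bounds are large, as they must be, but a refinement operator has to choose its output without knowing the target.

For classes closed under subgraphs, the answer to Question 2 is: exactly the classes of computably bounded expansion. Throughout, only the target is restricted. The starting clause and the intermediate clauses are arbitrary.

**Related work.** Lookahead was studied as a practical device by Blockeel and De Raedt [1]. The closest mathematical results concern homomorphisms. Häggkvist and Hell [5] constructed finite homomorphism bounds for graphs of bounded degree. Nešetřil and Ossona de Mendez [11] extended these *restricted dualities* to all classes of bounded expansion. In [12] they proved a converse for classes closed under subdivision, using a lemma of Dvořák [3]. Our Lemma 2 follows that argument.

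Ten Cate and Dalmau [2] deduced that, relative to a class of bounded expansion, every relational structure has a finite *frontier*. In our terms this is a finite set of proper generalizations that makes progress towards every target in the class. The mere finiteness of $b_{\mathcal G}$ for function-free clauses is therefore a consequence of known results. As they point out, however, the construction is non-elementary [2, Section 3.1]. They obtain polynomial frontiers when the starting structure is acyclic. We give bounds for all starting clauses that are elementary in the weak colouring numbers of the class, and we prove the growth rates in the table.

Our lower bounds adapt two known ideas. Naserasr, Sen and Sun [10] found exponentially many pairwise conflicting vertices in planar graphs of given odd girth. We need a different construction, because our target must also subsume the cycle that it avoids. The counting of orientations in Lemma 4 comes from the study of oriented colourings [7].

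**Outline of the article.** Section 2 contains definitions and the cited facts. Section 3 constructs long bridges. Section 4 proves a general upper bound by merging variables of the target, and Section 5 sharpens it for particular classes. Section 6 answers Question 2, and Section 7 concludes.

## 2 Notation and Definitions

### 2.1 Notation

The language has finitely many predicate and function symbols, among them a binary predicate $p$. Clauses are finite sets of literals, and variants are identified. The *size* $\|C\|$ is the number of occurrences of predicate symbols, function symbols, constants and variables in $C$. Logarithms have base 2.

We write $C\succeq D$ if $C\theta\subseteq D$ for some substitution $\theta$. The corresponding strict order and equivalence are $\succ$ and $\sim$. A clause is *reduced* if it is equivalent to none of its proper subsets. Every clause $C$ has a computable reduced equivalent $C^\circ$, unique up to renaming [13].

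An *elementary substitution* for a clause $F$ identifies two variables of $F$, or replaces a variable of $F$ by a constant or by a term $f(Y_1,\dots,Y_k)$ with distinct new variables. On sets of literals, the operator $\delta_0$ of [8] reads as follows: $F\in\delta_0(C)$ iff

1. $C=F\varepsilon$ for an elementary substitution $\varepsilon$, or
2. $C$ is $F$ plus one literal whose arguments are distinct variables not occurring in $F$.

### 2.2 Definitions

An upward refinement operator $\delta$ maps every clause to a set of generalizations. It is *locally finite* if these sets are finite and computable, and *proper* if they contain only proper generalizations. We write $\delta^m(C)$ for the clauses obtained in $m$ steps.

- The *graph* $G(D)$ of a clause $D$ has the variables of $D$ as vertices. Two distinct variables are adjacent if they occur in a common literal.
- $\mathcal G$ always denotes a class of graphs closed under subgraphs. $D$ is a *$\mathcal G$-clause* if $G(D)\in\mathcal G$.
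- $\delta$ is *complete for $\mathcal G$* if for every clause $C$ and every $\mathcal G$-clause $D\succ C$, some $\delta^m(C)$ contains a clause equivalent to $D$.

For a reduced clause $C$ and a clause $D\succ C$ we define:

- $b(C,D)$, the *bridge length*, is the least $m$ such that some $E\in\delta_0^m(C)$ satisfies $D\succeq E\succ C$. In a shortest such chain all steps but the last are improper.
- $\nu(C,D)$ is the least number of variables of a clause $E$ with $D\succeq E\succ C$.

Finally, $b_{\mathcal G}(n)$ is the supremum of $b(C,D)$ over all reduced $C$ with $\|C\|\le n$ and all $\mathcal G$-clauses $D\succ C$.

**Lemma 1.** *Let $C$ be reduced with $\|C\|\le n$. Every $E\succ C$ with $k$ variables can be reached from $C$ in at most $n(k+1)$ steps of $\delta_0$. For every $D\succ C$,*
$$\nu(C,D)-n\ \le\ b(C,D)\ \le\ n(\nu(C,D)+1).$$

*Proof.* Let $E\theta\subseteq C$. We describe the chain backwards. For a variable $x$ of $E$, the term $x\theta$ has size at most $n$. It can be built with one elementary substitution for each occurrence of a function symbol or constant, followed by at most one identification for each occurrence of a variable. This gives $E\theta$ in at most $nk$ steps. Each remaining literal of $C$ is added in its most general form and instantiated in the same way. Together these literals take at most $n$ steps.

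This proves the first statement and the upper bound. The lower bound holds because a step of $\delta_0$ adds at most one variable. □

### 2.3 Sparse Graphs

Let $g_{\mathcal G}(r)$ be the supremum of the number of edges per vertex over all graphs that can be turned into a member of $\mathcal G$ by subdividing each edge at most $r$ times. The class has *bounded expansion* if $g_{\mathcal G}(r)$ is finite for all $r$. It has *computably bounded expansion* if $g_{\mathcal G}$ is bounded by a computable function.

Given a linear order on the vertices of a graph $G$, let $W_r(v)$ be the set of vertices $u$ such that some path of length at most $r$ from $v$ to $u$ has $u$ as its least vertex. In particular $v\in W_r(v)$. The *weak colouring number* $\mathrm{wcol}_r(G)$ is the minimum of $\max_v|W_r(v)|$ over all orders.

Besides Menger's theorem we use the following facts.

- **(F1)** If $G\in\mathcal G$ and $g\ge\max(1,g_{\mathcal G}(2r))$ is an integer, then $\mathrm{wcol}_r(G)\le(6rg^3)^r$. On a class that excludes a fixed topological minor, $\mathrm{wcol}_r\le2^{O(r\log r)}$ [4, Sections 2 and 3].
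- **(F2)** On graphs without a $K_t$ minor, for fixed $t\ge4$, $\mathrm{wcol}_r=O(r^{t-1})$ [6].
- **(F3)** For every $t$ there is an integer $\mu\ge1$ such that graphs without a $K_t$ minor have at most $\mu$ edges per vertex [9].
- **(F4)** There is a computable function $\gamma$ such that, for $\chi\ge4$, every graph of minimum degree greater than $\gamma(\chi)$ has a subgraph obtained from a graph of chromatic number $\chi$ by subdividing each edge exactly once ([3]; see [12, Lemma 5]).

## 3 Long Bridges

In this section we identify a directed graph with the clause that has a literal $p(u,v)$ for every arc from $u$ to $v$. The starting clause is always a directed cycle
$$C_\ell=\{p(X_0,X_1),\dots,p(X_{\ell-1},X_0)\},\qquad \ell\ge2 .$$
It is reduced and has size $3\ell$. A directed graph subsumes $C_\ell$ iff its vertices can be given *levels* modulo $\ell$ so that every arc raises the level by 1. It is subsumed by $C_\ell$ iff it has a closed directed walk of length $\ell$.

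Hence, if $D\sigma\subseteq E\succ C_\ell$, then $E$ is a directed graph without such a walk. In particular, $\sigma$ cannot identify the two ends of a directed path of length $\ell$.

### 3.1 Unbounded Expansion

**Lemma 2.** *Let $\chi\ge4$ and $g_{\mathcal G}(r)>(r+1)\gamma(\chi)$. Then for some $\ell\le2r+2$ there is a $\mathcal G$-clause $D\succ C_\ell$ with $\nu(C_\ell,D)\ge\chi$.*

*Proof.* Take a graph and a subdivision that witness the inequality. For some $j\le r$, the edges subdivided exactly $j$ times form a graph with more than $\gamma(\chi)$ edges per vertex. That graph has a subgraph of minimum degree greater than $\gamma(\chi)$. By (F4), $\mathcal G$ contains a graph obtained from a graph $F$ of chromatic number $\chi$ by replacing every edge by a path of length $\ell=2j+2$.

Orient $F$ acyclically and direct the paths accordingly. The resulting clause $D$ has levels, with the vertices of $F$ at level 0, and it has no directed cycle. So $D\succ C_\ell$. If $D\sigma\subseteq E\succ C_\ell$, then $\sigma$ colours $F$ properly with the variables of $E$. □

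### 3.2 Planar Targets

**Lemma 3.** *For every $m\ge1$ there is a clause $D\succ C_{2m}$ with $\nu(C_{2m},D)\ge2^m$ whose graph is planar and has treewidth at most 3.*

*Proof.* For every binary string $s$ of length at most $m$ take vertices $o_s$ and $i_s$. If $|s|=m$, identify the two and call the result the *leaf* $s$. For $|s|<m$ add

- arcs from $o_{s0}$ and $o_{s1}$ to $o_s$,
- arcs from $i_s$ to $i_{s0}$ and $i_{s1}$, and
- a directed path of length $2|s|+2$, with new inner vertices, from $o_{s0}$ to $i_{s1}$.

Give $o_s$ level $m-|s|$ and $i_s$ level $|s|-m$. These levels extend along the added paths, so $D\succeq C_{2m}$.

A directed cycle would have to pass through a leaf. But a directed path from one leaf to the next climbs to some $o_{s0}$, crosses to $i_{s1}$ and descends, so it ends in a lexicographically larger leaf. Hence $D$ is acyclic and $D\succ C_{2m}$. Any two leaves are joined by such a path, with $s$ their longest common prefix, and its length is $2m$. So no two of the $2^m$ leaves can be identified.

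For planarity, draw the part belonging to $s$ in a box with $o_s$ at the top and $i_s$ at the bottom. Put the boxes for $s0$ and $s1$ side by side, and draw the added path in the gap between them.

For the treewidth, treat the added paths as edges. Put the bags
$$\{o_s,i_s,o_{s0},i_{s0}\},\quad\{o_s,i_s,o_{s0},i_{s1}\},\quad\{o_s,i_s,o_{s1},i_{s1}\}$$
in a row, and attach the decompositions for $s0$ and $s1$ to the first and the last. Subdividing edges keeps the treewidth at most 3. □

### 3.3 Targets of Bounded Degree

**Lemma 4.** *For every $m\ge1$ there is a clause $D\succ C_{4m+6}$ with $\nu(C_{4m+6},D)\ge2^{2^{m-1}}$ whose graph has maximum degree 3.*

*Proof.* Let $d=2^m$ and $\ell=4m+6$. For an orientation $O$ of the complete bipartite graph $K_{d,d}$ we build a directed graph $D_O$ that contains its $2d$ vertices.

Every such vertex $v$ gets two complete binary trees of depth $m$. The *out-tree* is directed away from its root, and there is an arc from $v$ to that root. The *in-tree* is directed towards its root, and there is an arc from that root to $v$. The leaves of both trees are indexed by the $d$ neighbours of $v$. For every arc of $O$ from $v$ to $v'$, add an arc from leaf $v'$ of the out-tree of $v$ to leaf $v$ of the in-tree of $v'$. All degrees are at most 3, and every arc of $O$ has become a directed path of length $2m+3=\ell/2$.

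Give the two sides of $K_{d,d}$ the levels 0 and $\ell/2$. This extends to levels of $D_O$, and no other vertex gets one of these two levels. A closed walk of length $\ell$ would thus come from two opposite arcs of $O$, which do not exist. So the disjoint union $D$ of all $2^{d^2}$ graphs $D_O$ satisfies $D\succ C_\ell$.

Let $D\sigma\subseteq E\succ C_\ell$, where $E$ has $k$ variables. On each $D_O$, $\sigma$ induces a map from the vertices of $K_{d,d}$ to the variables of $E$. If two orientations induced the same map, an edge on which they differ would give a closed walk of length $\ell$ in $E$. Hence $k^{2d}\ge2^{d^2}$, that is, $k\ge2^{d/2}$. □

## 4 Merging Variables

To bound $\nu(C,D)$ from above, we identify as many variables of $D$ as we can without making the result equivalent to $C$. In Sections 4 and 5, $C$ is reduced, $\|C\|\le n$, $D\succ C$, $D\theta\subseteq C$, and $G=G(D)$.

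### 4.1 Copies and Pieces

A *copy* of a set $P\subseteq C$ in $D$ is a map $\sigma$ from the variables of $P$ to those of $D$ such that $P\sigma\subseteq D$ and $x\sigma\theta=x$ for all $x$. A copy is injective and maps edges of $G(P)$ to edges of $G$. Copies in any clause $E$ with $E\theta'\subseteq C$ are defined in the same way. The next lemma is the usual argument for cores, stated for clauses.

**Lemma 5.** *If $E\theta'\subseteq C$, then $C\succeq E$ iff $C$ has a copy in $E$.*

*Proof.* A copy witnesses $C\succeq E$. Conversely, let $C\sigma\subseteq E$ and $\pi=\sigma\theta'$. Then $C\pi\subseteq C$, so $C\pi=C$ because $C$ is reduced. Some power $\pi^k$ with $k\ge1$ therefore fixes every literal, and hence every variable, of $C$. Put $\sigma'=\pi^{k-1}\sigma$. Then $C\sigma'\subseteq E$ and $x\sigma'\theta'=x$, which also forces $x\sigma'$ to be a variable. □

A *component* of $C$ is a single ground literal, or the set of literals that contain a variable from one connected component of $G(C)$. Copies of all components combine to a copy of $C$. So some component $B$ has no copy in $D$.

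If $B$ is ground, identify all variables of $D$ that have the same image under $\theta$. The result subsumes $C$ and still lacks $B$, so $\nu(C,D)\le n$. This is within all the bounds below. From now on $B$ is not ground, and so $n\ge2$.

Let $H=G(B)$, with vertex set $V$. A *connected set* is a nonempty $I\subseteq V$ that induces a connected subgraph of $H$. Its set of neighbours outside $I$ is $N(I)$. There are two kinds of *pieces*:

- For a connected set $I$, the piece $P(I)$ consists of all literals of $B$ that contain a variable of $I$. Its *interior* is $I$ and its *attachments* are the elements of $N(I)$.
- Every single literal of $B$ is a piece with empty interior. All its variables are attachments.

Thus $B=P(V)$, and every other piece has an attachment. For $Z\subseteq I$, *splitting* $P(I)$ *at* $Z$ partitions it into pieces: $P(I')$ for each component $I'$ of $H[I\setminus Z]$, and the single literals with no variable in $I\setminus Z$. Their attachments lie in $N(I)\cup Z$. Copies of these pieces that agree on $N(I)\cup Z$ combine to a copy of $P(I)$. Splitting a single literal at $\emptyset$ leaves it unchanged.

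A *pattern on* a vertex set $U$ of $G$ is a piece together with a map from its attachments to $U$ that extends to a copy of the piece in $D$. At most $n$ pieces have a given set of attachments, since such pieces are disjoint sets of literals. So on a set of $\kappa$ vertices there are at most $n(\kappa+1)^n$ candidates for a pattern. At most $n(n\kappa+1)^\xi$ of them have at most $\xi$ attachments.

### 4.2 Labels

Let $w\ge\max(1,\mathrm{wcol}_{4n}(G))$ be an integer, and fix an order of $G$ with $|W_{4n}(v)|\le w$ for all $v$. Write $W(v)=W_n(v)$. Going through the vertices in increasing order, give each $v$ a colour $c(v)\in\{1,\dots,w\}$ that no other vertex of $W_{4n}(v)$ has. This colouring has the following property.

(†) If $v,v'$ are equal or adjacent, $u\in W_{2n}(v)$, $u'\in W(v')$ and $c(u)=c(u')$, then $u=u'$.

Indeed, $u$ and $u'$ are joined by a walk of length at most $3n+1\le4n$ whose least vertex is one of them. In particular, adjacent vertices have different colours, and so do distinct vertices of $W(v)$.

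- The *type* $\tau(v)$ is the set of patterns on $W(v)$, with every vertex replaced by its colour. Let $T\ge1$ bound the number of types that occur.
- The *entry* of $v$ is $e(v)=(c(v),v\theta,\tau(v))$.
- The *label* $\lambda(v)$ lists the entries of all $u\in W(v)$, in increasing order of $u$. With each entry it records a *distance*, the least $r$ such that $u\in W_r(v)$. The last entry listed is $e(v)$.

**Lemma 6.** $\nu(C,D)\le(3n^2wT)^w$.

*Proof.* Each $v\theta$ is one of at most $n$ subterms of $C$. So there are at most $(wnT(n+1)+1)^w\le(3n^2wT)^w$ labels. Regard the labels as variables, and let $E=D\lambda$. Since $\lambda(v)$ determines $v\theta$, we have $\theta=\lambda\theta'$ for some $\theta'$, and $D\succeq E\succeq C$. It remains to show $C\not\succeq E$.

Assume otherwise. By Lemma 5, $B$ has a copy in $E$. Let $\lambda_x$ be the label to which it maps $x\in V$, let $e_x$ be the last entry of $\lambda_x$, and let $c_x$ be the colour in $e_x$. We say that $y$ *sees* $x$ if $\lambda_y$ lists $e_x$. We will construct a copy of $B$ in $D$.

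The image in $E$ of a literal $L\in B$ is $L'\lambda$ for some $L'\in D$. Distinct variables of $L'$ are adjacent, so they have distinct labels. Hence $L$ has a copy $\sigma$ in $D$ with $\lambda(x\sigma)=\lambda_x$ for all its variables $x$. Call it a *witness* of $L$. In particular, every edge $xy$ of $H$ is witnessed by an edge of $G$ whose ends have the labels $\lambda_x$ and $\lambda_y$.

*Claim 1. Every connected set $S$ has a centre, that is, an $x\in S$ such that every $\lambda_y$ with $y\in S$ lists $e_x$ at distance at most $|S|-1$.*

We use induction on $|S|$, the case $|S|=1$ being clear. Choose $y\in S$ such that $S'=S\setminus\{y\}$ is connected. Let $x$ be a centre of $S'$, and let $y'\in S'$ be adjacent to $y$. Take adjacent vertices $u,v$ with labels $\lambda_{y'},\lambda_y$. There is a $z\in W_{|S|-2}(u)$ with entry $e_x$. If $z\le v$, then $z\in W_{|S|-1}(v)$ and $x$ is a centre of $S$.

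Otherwise $v<z\le u$, so $\lambda_{y'}$ lists $e_y$ before $e_x$, at distance 1. This situation spreads along the edges of $S'$. Let $y_1,y_2\in S'$ be adjacent, and suppose that $\lambda_{y_1}$ lists $e_y$ before $e_x$, at distance at most $j<n$. Take adjacent vertices $u_1,u_2$ with labels $\lambda_{y_1},\lambda_{y_2}$. Let $v_1<z_1$ be the vertices of $W(u_1)$ with entries $e_y$ and $e_x$. Since $y_2$ sees $x$, some $z_2\in W(u_2)$ has entry $e_x$, and $z_1=z_2$ by (†). Thus $v_1<z_2\le u_2$, and $v_1\in W_{j+1}(u_2)$. So $\lambda_{y_2}$ lists $e_y$ before $e_x$, at distance at most $j+1$.

Every element of $S'$ is at most $|S|-2$ steps from $y'$ within $S'$. Hence $y$ is a centre of $S$.

*Claim 2. Let $I$ be a connected set with centre $m$, and suppose that every element of $I$ sees every element of $N(I)$. Let $u$ be any vertex with $e(u)=e_m$. Then $P(I)$ has a copy in $D$ that maps each $a\in N(I)\cup\{m\}$ to a vertex of colour $c_a$ in $W(u)$.*

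We use induction on $|I|$. Split $P(I)$ at $\{m\}$, and let $Q$ be one of the resulting pieces. Then $m$ is an attachment of $Q$ and sees all attachments of $Q$. We first find a vertex $u'$ with label $\lambda_m$ and a copy $\sigma$ of $Q$ with this property: for each attachment $a$, the vertex $a\sigma$ has colour $c_a$ and lies in $W_{2n}(v)$ for some $v$ equal or adjacent to $u'$.

- If $Q$ is a single literal with empty interior, let $\sigma$ be a witness, and take $u'=m\sigma$ and $v=a\sigma$.
- If $Q=P(I')$, then every element of $I'$ sees every element of $N(I')\subseteq N(I)\cup\{m\}$. Let $m'$ be a centre of $I'$, and let $y\in I'$ be adjacent to $m$. Take adjacent vertices $v,u'$ with labels $\lambda_y,\lambda_m$. Since $y$ sees $m'$, some $z\in W(v)$ has entry $e_{m'}$. By induction, $Q$ has a copy that maps each attachment $a$ to a vertex of colour $c_a$ in $W(z)\subseteq W_{2n}(v)$.

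Since $m$ sees $a$, the set $W(u')$ contains a vertex of colour $c_a$. By (†) this vertex is $a\sigma$. So $Q$, with the map $a\mapsto c_a$, belongs to $\tau(u')$. As $e(u')=e_m=e(u)$, it belongs to $\tau(u)$.

Thus every $Q$ has a copy that maps each attachment $a$ to the unique vertex of colour $c_a$ in $W(u)$. These copies agree on their attachments and combine to the required copy of $P(I)$.

Claim 2 with $I=V$ gives a copy of $B$ in $D$, a contradiction. □

**Theorem 7.** *If $\mathrm{wcol}_{4n}(G(D))\le w$ and $w\ge1$, then $\nu(C,D)$ and $b(C,D)$ are at most $2^{(w+1)^{O(n)}}$, with an absolute constant in the exponent.*

*Proof.* We may take $T=2^{n(w+1)^n}$. Now apply Lemma 6 and Lemma 1. □

## 5 Counting Types

Theorem 7 allows every set of candidates to be a type. In many graphs far fewer types occur, because all patterns are assembled from patterns with few attachments.

Call $Y\supseteq U$ a *$\xi$-hull* of $U$ if every pattern on $U$ extends to a copy $\sigma$ for which there is a subset $Z$ of the interior such that $Z\sigma\subseteq Y$ and splitting at $Z$ gives only pieces with at most $\xi$ attachments.

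**Lemma 8.** *Let $\xi\ge1$ and $\kappa\ge w$. If every set of at most $w$ vertices of $G$ has a $\xi$-hull with at most $\kappa$ vertices, then $\nu(C,D)$ and $b(C,D)$ are at most $2^{(n\kappa)^{O(\xi)}}$.*

*Proof.* Let $Y$ be such a hull of $W(v)$. A candidate is a pattern on $W(v)$ iff, for some subset $Z$ of its interior, its map extends to $Z$ with values in $Y$ so that splitting at $Z$ gives only patterns on $Y$ with at most $\xi$ attachments. One direction is the definition of a hull, and the other follows by combining copies.

Number $Y$ injectively with elements of $\{1,\dots,\kappa\}$, giving each vertex of $W(v)$ its colour as its number. Then $\tau(v)$ is determined by the numbered patterns on $Y$ with at most $\xi$ attachments. So we may take $T=2^{n(n\kappa+1)^\xi}$. Now apply Lemma 6 and Lemma 1. □

The variables of a literal that has a copy are mapped injectively to a clique of $G$. In all cases below, this bounds the number of attachments of single literals.

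### 5.1 Bounded Degree and Bounded Treewidth

**Lemma 9.** *Let $|U|\le w$.*

1. *If $G$ has maximum degree at most $\Delta$, where $\Delta\ge2$, then $U$ has a $(\Delta+1)$-hull with at most $w\Delta^{n+1}$ vertices.*
2. *If $G$ has treewidth at most $k$, then $U$ has a $(2k+2)$-hull with at most $2(k+1)w$ vertices.*

*Proof.* 1. Let $Y$ consist of the vertices at distance at most $n$ from $U$. A piece with a copy is not $P(V)$, so it has an attachment. Its graph is connected. Hence every copy that extends a pattern on $U$ lies in $Y$. Split at the whole interior.

2. We use the standard closure under lowest common ancestors. Root a tree decomposition of width at most $k$. For each $u\in U$ mark a node whose bag contains $u$, and then mark all lowest common ancestors of marked nodes. At most $2w$ nodes are marked, and every component of unmarked nodes has at most two marked neighbours. Let $Y$ be the union of the marked bags. Then every component of $G-Y$ has at most $2k+2$ neighbours in $Y$.

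Given a copy, split at the interior variables that it maps into $Y$. Each remaining interior is mapped into one component of $G-Y$, and its attachments are mapped injectively to neighbours of that component. □

### 5.2 Planar Graphs

A planar graph need not have small separators around $U$. We find them in $H$ instead. The reason this works is that disjoint paths of $H$ have disjoint images even under different copies, since $\theta$ maps the images back.

**Lemma 10.** *If $G$ has no $K_{3,s}$ minor and $|U|\le w$, then $U$ has an $(s+2)$-hull with at most $w+sn^4w^3$ vertices.*

*Proof.* A *fan* from $y$ consists of three paths of positive length in $H$ that start in $y$ and are otherwise disjoint. For every $(y,a_1,a_2,a_3)$ for which there is a fan from $y$ with ends $a_1,a_2,a_3$, fix one.

For each pattern on $U$ with a piece $P(I)$, choose a copy $\sigma$ extending it. Let $Z$ be the set of those $y\in I$ that have a fan with all ends in $N(I)$. Let $Y$ be the union of $U$ and all these sets $Z\sigma$.

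*Size.* For $y\in Z$, take one of the fixed fans from $y$ with ends $a_1,a_2,a_3\in N(I)$, and cut each path at its first vertex in $N(I)$. All earlier vertices lie in $I$. So $\sigma$ maps the three paths to paths of $G$ from $y\sigma$ to vertices $u_1,u_2,u_3\in U$.

Suppose that $s$ different vertices $y\sigma$ give the same tuple $(y,a_1,a_2,a_3,u_1,u_2,u_3)$. For $i=1,2,3$, the union of their $i$-th paths, without the first vertices, is connected through $u_i$. Moreover $\theta$ maps this union into the $i$-th path of the fixed fan with $y$ removed. So the three unions are disjoint and avoid the $s$ vertices. Contracting them gives a $K_{3,s}$ minor. Hence each tuple accounts for fewer than $s$ vertices, and $|Y|\le w+sn^4w^3$.

*Attachments.* Split $P(I)$ at $Z$. Single literals have at most $s+2$ variables. Suppose that a component $I'$ of $H[I\setminus Z]$ has three neighbours. A minimal tree joining them through $I'$ is a fan from some $y\in I'$, with ends in $N(I)\cup Z$.

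Since $y\notin Z$, Menger's theorem gives a set $\Gamma\not\ni y$ of at most two vertices that meets all paths from $y$ to $N(I)$. One path of the fan avoids $\Gamma$, so its end $z$ is not in $N(I)$ and lies in $Z$. But then one path of a fan from $z$ to $N(I)$ avoids $\Gamma$ as well, a contradiction. So $P(I')$ has at most two attachments. □

**Theorem 11.**

1. *If $\mathcal G$ is the class of planar graphs, of graphs embeddable in a fixed surface, or of graphs of treewidth at most $k$ for a fixed $k\ge3$, then $2^{\Omega(n)}\le b_{\mathcal G}(n)\le2^{n^{O(1)}}$.*
2. *If $\mathcal G$ is the class of graphs of maximum degree at most $\Delta$ for a fixed $\Delta\ge3$, then $b_{\mathcal G}(n)=2^{2^{\Theta(n)}}$.*

*Proof.* The lower bounds follow from Lemmas 1, 3 and 4. In part 1 we can take $w=n^{O(1)}$ by (F2), and by Euler's formula the graphs on a fixed surface exclude some $K_{3,s}$ as a minor. In part 2 we can take $w=\Delta^{4n+1}$. The upper bounds now follow from Lemmas 8, 9 and 10. □

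### 5.3 Excluded Minors

In the next two lemmas $G$ has no $K_t$ minor, for a fixed $t\ge4$. Let $\mu$ be given by (F3), and put $q=2\mu$. Fans from single vertices no longer suffice, so we use connected sets in their place.

**Lemma 12.** *Every vertex set $U$ has a superset $U^+$ with $|U^+|\le n^{2q+4}|U|$ and the following property. Let $\sigma$ be a copy of $P(I)$ with $N(I)\sigma\subseteq U$, and let $R\subseteq I$ be a connected set with $R\sigma\cap U^+=\emptyset$. Then some $\Gamma\subseteq V\setminus R$ with $|\Gamma|<q$ meets all paths of $H$ from $R$ to $N(I)$.*

*Proof.* Consider triples $(\sigma,I,R)$ where $\sigma$ is a copy of $P(I)$ with $N(I)\sigma\subseteq U$ and $R\subseteq I$ is connected. Call a triple *wide* if $H-R$ has $q$ disjoint paths from $N(R)$ to $N(I)$. Take a maximal family of wide triples whose sets $R\sigma$ are pairwise disjoint, and add these sets to $U$ to obtain $U^+$. If $R\sigma$ avoids $U^+$, the triple is not wide, and Menger's theorem gives $\Gamma$. It remains to bound the number $M$ of triples in the family.

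At least $M/n^{2q}$ of them have the same sequence of first and last vertices on their $q$ paths. Fix one system of $q$ disjoint paths of $H$ with these ends. The image of each $\sigma$ meets the sets $R\sigma$ of at most $n$ other triples. The graph of these conflicts is thus $(2n+1)$-colourable. So we can select $M'\ge M/((2n+1)n^{2q})$ of the triples with the given ends such that no two are in conflict.

For a selected triple, follow the $i$-th fixed path up to its first vertex in $N(I)$. If this segment meets $R$, discard everything up to and including its last vertex in $R$. Then $\sigma$ maps the rest to a path of $G$ from a neighbour of $R\sigma$ to $U$. This path avoids the sets $R\sigma$ of all selected triples.

Let $G_i$ be the union of these $i$-th paths over all selected triples. The graphs $G_1,\dots,G_q$ are disjoint, because $\theta$ maps them into disjoint paths of $H$. Each of their components contains a vertex of $U$, so together they have at most $|U|$ components.

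Contract these components and the selected sets $R\sigma$. This gives a minor of $G$ with at most $M'+|U|$ vertices and at least $qM'$ edges. By (F3), $2\mu M'\le\mu(M'+|U|)$, so $M'\le|U|$. Hence $|U^+|\le|U|+n(2n+1)n^{2q}|U|\le n^{2q+4}|U|$. □

The separator $\Gamma$ need not be mapped into $U^+$. The next proof deals with this by recursion on the size of the interior.

**Lemma 13.** *If $|U|\le n^{O(1)}$, then $U$ has a $t$-hull with $\kappa$ vertices, where $\log\kappa\le2^{O(\sqrt{\log n})}$.*

*Proof.* We may assume $U\ne\emptyset$. Fix an order of $V$, and compare the copies that extend a pattern lexicographically. If $\sigma$ is the least copy for a pattern with interior $I$, and $I'\subseteq I$ is connected, then the restriction of $\sigma$ to $P(I')$ is the least copy for its own pattern. Otherwise we could make $\sigma$ smaller by changing it on $I'$ alone.

Let $\Lambda_s(U)$ be the union of $U$ and the images of the least copies for all patterns on $U$ with at most $s$ interior variables. Then $\Lambda_0(U)=U$. Splitting at the whole interior shows that $\Lambda_n(U)$ is a $t$-hull.

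Let $k\ge2$ be an integer and $s\ge1$. Put $U_0=U$, $U_{j+1}=U_j^+$ and $Y=\Lambda_{\lfloor s/k\rfloor}(U_k)$.

*Claim. Every vertex of $\Lambda_s(U)$ lies in $Y$ or in the least copy for a pattern on $Y$ with fewer than $q$ attachments.*

Let $\sigma$ be the least copy for a pattern on $U$ with interior $I$, where $|I|\le s$. Let $I_j=\{x\in I: x\sigma\notin U_j\}$. The variables outside $I_k$ are mapped into $U_k\subseteq Y$. Call a component of $H[I_k]$ *small* if it has at most $s/k$ elements, and *large* otherwise. The neighbours of a component are mapped into $U_k$, so small components are mapped into $Y$. There are fewer than $k$ large components.

Let $R$ be a large component, and let $R_j$ be the component of $H[I_j]$ that contains it. Then $R_0\supseteq\dots\supseteq R_k=R$. So for some $j<k$, the sets $R_j$ and $R_{j+1}$ contain the same large components.

We have $N(R_j)\sigma\subseteq U_j$ and $R_{j+1}\sigma\cap U_j^+=\emptyset$. Lemma 12 gives a set $\Gamma$ of fewer than $q$ variables outside $R_{j+1}$ that meets all paths from $R_{j+1}$ to $N(R_j)$. Let $I'$ be the component of $H-\Gamma$ containing $R_{j+1}$. Then $R\subseteq I'\subseteq R_j$ and $N(I')\subseteq\Gamma$.

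An element of $N(I')$ lies in $N(R_j)$ or in $R_j\setminus R_{j+1}$. By the choice of $j$ it is in no large component, so it is mapped into $Y$. Thus the restriction of $\sigma$ to $P(I')$ is the least copy for a pattern on $Y$ with fewer than $q$ attachments. This proves the claim.

It follows that
$$|\Lambda_s(U)|\le|Y|+n^2(n|Y|+1)^q\le(2n|Y|)^{q+2}.$$
Also $|U_k|\le n^{(2q+4)k}|U|$. Put $\beta=(2q+4)k\log n+\log 2n$. Induction on $d$ gives, for every nonempty $U$ and every $s<k^d$,
$$\log|\Lambda_s(U)|\le(q+2)^d\,(\log|U|+d\beta).$$
Take $k=\lceil2^{\sqrt{\log n}}\rceil$ and $d=\lfloor\sqrt{\log n}\rfloor+1$. Then $n<k^d$, and the right-hand side is $2^{O(\sqrt{\log n})}$. □

The three cases of the next theorem cover every class that is closed under topological minors.

**Theorem 14.**

1. *If some graph is a minor of no member of $\mathcal G$, then $b_{\mathcal G}(n)\le2^{2^{n^{o(1)}}}$.*
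2. *Let $\mathcal G$ be closed under topological minors and not the class of all graphs. If every graph is a minor of a member of $\mathcal G$, then $2^{2^{\Omega(n)}}\le b_{\mathcal G}(n)\le2^{2^{O(n^2\log n)}}$.*
3. *If $\mathcal G$ is the class of all graphs, then $b_{\mathcal G}(n)$ is infinite for $n\ge3$.*

*Proof.* Part 1 follows from (F2) and Lemmas 8 and 13.

In part 2, $\mathcal G$ contains every graph of maximum degree at most 3, because a minor of maximum degree at most 3 is a topological minor. The lower bound follows from Theorem 11, and the upper bound from (F1) and Theorem 7.

Part 3 is the example of [8]. Let $D=\{p(X_i,X_j):1\le i,j\le k,\ i\ne j\}$ with $k\ge2$. Identifying two of its variables creates a literal $p(X,X)$, so $\nu(\{p(X,X)\},D)\ge k$. Now apply Lemma 1. □

## 6 Proper Upward Refinement

We now turn $\delta_0$ into a proper operator by looking ahead.

**Refinement operator $\delta_f$.** Let $f:\mathbb N\to\mathbb N$ be nondecreasing. Then $E\in\delta_f(C)$ iff $E\succ C$ and $E\in\delta_0^m(C^\circ)$ for some $m\le f(\|C^\circ\|)$.

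This operator is proper. It is locally finite if $f$ is computable, since $\delta_0$ is locally finite [8] and $\theta$-subsumption is decidable.

**Lemma 15.** *If $\delta_f$ is complete for $\mathcal G$, then $f(n)\ge b_{\mathcal G}(n)$ for all $n$. Conversely, if $f(n)\ge\max(b_{\mathcal G}(n),\,n(n+1))$ for all $n$, then $\delta_f$ is complete for $\mathcal G$.*

*Proof.* The first step of a $\delta_f$-chain from a reduced $C$ to a clause equivalent to $D$ gives an $E$ with $D\succeq E\succ C$. This proves the first statement.

For the second, let $D\succ C$ be a $\mathcal G$-clause and put $E_0=C$. As long as $D\succ E_i$, the bound $f\ge b_{\mathcal G}$ lets us choose $E_{i+1}\in\delta_f(E_i)$ with $D\succeq E_{i+1}$. If this process stops, we have reached a clause equivalent to $D$.

Otherwise the $E_i$ are infinitely many inequivalent clauses. There are only finitely many clauses of each size, so for some $i$ the size $\|E_i^\circ\|$ is at least the number of variables of $D$. Then $D\in\delta_f(E_i)$ by Lemma 1. □

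**Theorem 16.** *For a class $\mathcal G$ closed under subgraphs, $b_{\mathcal G}(n)$ is finite for all $n$ iff $\mathcal G$ has bounded expansion. Moreover, the following are equivalent.*

1. *Some locally finite and proper upward refinement operator is complete for $\mathcal G$.*
2. *$\mathcal G$ has computably bounded expansion.*
3. *For some computable $f$, the operator $\delta_f$ is complete for $\mathcal G$.*

*Proof.* By (F1) and Theorem 7, a bound on $g_{\mathcal G}(8n)$ effectively gives a bound on $b_{\mathcal G}(n)$. If $g_{\mathcal G}(r)$ is infinite, then so is $b_{\mathcal G}(6r+6)$, by Lemmas 1 and 2. This proves the first statement. With Lemma 15 it also shows that 2 implies 3. Clearly 3 implies 1.

Let $\delta$ be as in 1. Given $r$, compute a number $\chi\ge4$ that exceeds the number of variables of every clause in $\delta(C_2)\cup\dots\cup\delta(C_{2r+2})$. Since $\delta$ is proper and complete for $\mathcal G$, we have $\nu(C_\ell,D)<\chi$ for every $\ell\le2r+2$ and every $\mathcal G$-clause $D\succ C_\ell$. Lemma 2 gives $g_{\mathcal G}(r)\le(r+1)\gamma(\chi)$. So 1 implies 2. □

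The last argument also shows that our lower bounds do not depend on the choice of $\delta_0$. For example, by Lemma 4, every proper operator that is complete for targets of degree at most 3 must return a clause with at least $2^{2^{m-1}}$ variables when it is applied to $C_{4m+6}$.

Finally, a few clauses are enough to make progress towards all targets at once.

**Corollary 17.** *Let $\mathcal G$ be closed under disjoint unions, let $C$ be reduced with $\|C\|\le n$, and suppose that $\nu(C,D)\le\nu_0$ for all $\mathcal G$-clauses $D\succ C$. Then there are at most $n$ proper generalizations of $C$, each with at most $\nu_0$ variables, such that every $\mathcal G$-clause $D\succ C$ subsumes one of them.*

*Proof.* For each such $D$ fix a substitution into $C$ and a component of $C$ that has no copy in $D$. This divides the targets into at most $n$ groups. A variable-disjoint union of finitely many members of one group is a $\mathcal G$-clause with no copy of that component. By Lemma 5 it is a proper generalization of $C$. So these members all subsume a common $E\succ C$ with at most $\nu_0$ variables. There are only finitely many such $E$. Hence one of them serves the whole group. □

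The hypotheses on $G$ in Theorem 7 and Lemmas 9, 10 and 13 are preserved by disjoint unions. So all our upper bounds on $\nu$ carry over to frontiers. For the classes in the table of Section 1, and structures without distinguished elements, they replace the non-elementary size bound of [2] by an elementary one.

## 7 Conclusions and Future Research

We have measured the improperness that is unavoidable in upward refinement. Among classes of targets given by a graph class closed under subgraphs, computable lookahead removes it exactly for computably bounded expansion. The lookahead needed is exponential for planar targets and for a fixed treewidth bound of at least 3. It is doubly exponential for a fixed degree bound of at least 3.

Downward refinement behaves differently, since it already fails for targets whose graph is a path. Let $C$ be the directed path with two arcs, and let $D_k$ be the oriented path with directions $++(-+)^k+$. Then $C\succ D_k$, but every proper subset of $D_k$ subsumes $C$. So every $E$ with $C\succ E\succeq D_k$ has at least $2k+3$ literals, and no finite set of proper specializations of $C$ serves all $k$.

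Three questions remain open. We do not know whether the bound $2^{n^{O(1)}}$ holds for every class that excludes a minor, nor whether polynomial lookahead suffices for treewidth 2. We have also not determined when an operator can be locally finite, proper and complete for $\mathcal G$ while all its intermediate clauses are $\mathcal G$-clauses.
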